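\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Spectral Formula\\ for the Threshold Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Ide, Konno and Obata for the spectral
distribution of a threshold graph. It rests on the identity
$(A^2+A)_{uv}=\min\{d_u,d_v\}$ between the adjacency matrix and the degrees of a
threshold graph without self-loops. With $A^2$ in place of $A^2+A$, the same
argument covers the model with self-loops.
\end{abstract}

\section{Introduction}

Attach independent copies $X_1,\dots,X_n$ of a real random variable $X$ to $n\ge2$
vertices as their weights, and join two distinct vertices whenever the sum of their
weights exceeds a constant $\theta$. The resulting random graph is the
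\textit{threshold network model} $\mathcal{G}_n(X,\theta)$, and its samples are
\textit{threshold graphs}. If the rule is also applied to a vertex and itself, we obtain
threshold graphs with self-loops. The \textit{spectral distribution} $\mu_n(G)$ of a
graph $G$ puts mass $1/n$ at each eigenvalue of its adjacency matrix $A$, counted with
multiplicity.

Ide--Konno--Obata \cite[Theorem 1]{IKO} determined $\mu_n(G)$ for every threshold graph.
They gave the multiplicities of $-1$ and $0$, and an explicit matrix $Q$ which carries
all the other eigenvalues. The main point is that neither $-1$ nor $0$ is an eigenvalue
of $Q$. In \cite{IKO} eigenvectors for $-1$ and $0$ are constructed first. The main point
then comes down to four determinants, whose evaluation is left to the reader.

Several other routes are now known. Bapat \cite{Bapat} computed the inertia and the
determinant of $A$, and Jacobs--Trevisan--Tura \cite{JTT13,JTT15} analyzed an algorithm
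which diagonalizes $A+xI$ by congruence. The quotient by the degree partition is studied in
\cite{SF,LWH}, and a reduction to tridiagonal determinants in \cite{ADFS}.
Aguilar--Ficarra--Schurman--Sullivan \cite[Theorem 4.1]{AFSS} obtained the two
multiplicities in a few lines, but their argument takes as input the interlacing theorem
and earlier results on the spectra of anti-regular graphs. One may also specialize
theorems on the eigenvalues $0$ and $-1$ of cographs \cite{Royle,BSS}.
A recent survey is \cite{MMT}.

The aim of this note is to derive the whole theorem from the identity
\begin{equation}\label{eq:key}
(A^2+A)_{uv}=\min\{d_u,d_v\},
\end{equation}
where $d_u$ is the degree of $u$. The range of the left-hand side is spanned by the
eigenvectors with eigenvalues other than $-1$ and $0$, while the range of the right-hand
side can be read off from its columns. Thus $-1$ and $0$ are treated together. No
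eigenvector has to be exhibited, and no determinant, elimination algorithm or interlacing
is needed. The only spectral theorem used is that a real symmetric matrix is diagonalizable.

The closest antecedent of \eqref{eq:key} known to us concerns bipartite graphs with nested
neighborhoods (chain graphs). Their biadjacency matrix $B$ satisfies
$(BB^{\mathsf T})_{uv}=\min\{d_u,d_v\}$, a fact used by
Bhattacharya--Friedland--Peled \cite{BFP} to estimate the largest eigenvalue. Our
identity for graphs with self-loops is a case of theirs. The nesting of neighborhoods
and the degree partition of a threshold graph are classical \cite{MP}, and we prove
what we need of them. We have not found \eqref{eq:key}, or its use for the present
theorem, in the literature.

Section 2 contains the proof of the main theorem, and Section 3 adapts it to self-loops.
In Section 4 the same identity yields two later results, namely the simplicity of the
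eigenvalues of $Q$ \cite{JTT13} and the eigenvalue-free interval of Ghorbani \cite{Gh}.
Section 5 illustrates the argument with the binary threshold model.

\section{Spectra of threshold graphs}

We first fix the notation, following \cite{IKO}. In a sample graph with at least two
vertices, choose two distinct vertices, one of smallest and one of largest weight. If they
are adjacent, the latter is adjacent to all other vertices. If not, the former is isolated.
Delete such dominating or isolated vertices one at a time, number them $n,n-1,\dots,2$,
and give the number $1$ to the vertex which remains. Put $s_u=1$ if $u$ was dominating when
deleted, and $s_u=0$ if it was isolated. Then
\begin{equation}\label{eq:adj}
A_{uv}=s_{\max\{u,v\}}\quad(u\ne v),\qquad A_{uu}=0.
\end{equation}
With the convention $s_1=s_2$, the sequence $S_G=\{s_1,\dots,s_n\}$ is the
\textit{creation sequence} of $G$. Conversely, every graph of the form \eqref{eq:adj}
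comes from weights: with $x_u=(2s_u-1)u$, distinct vertices $u,v$ are adjacent if and only
if $x_u+x_v>0$.

Split the sequence into runs,
\begin{equation}\label{eq:runs}
S_G=1^{k_1}\,0^{l_1}\,1^{k_2}\,0^{l_2}\cdots1^{k_m}\,0^{l_m},
\end{equation}
where exponents denote repetition and only $k_1$ and $l_m$ may vanish. Since $s_1=s_2$,
either $k_1\ge2$, or $k_1=0$ and $l_1\ge2$. Let $V_i^{(1)}$ and $V_i^{(0)}$ be the sets of
vertices in the runs $1^{k_i}$ and $0^{l_i}$. The vertices of $V_m^{(0)}$ are isolated.
We list the other nonempty runs from right to left:
\[
B_1=V_m^{(1)},\quad B_2=V_{m-1}^{(0)},\quad B_3=V_{m-1}^{(1)},\quad\dots,\quad B_J,
\qquad J=2(m-1)+s_1.
\]
By \eqref{eq:adj}, a vertex of $B_r$ has exactly $Q_{rt}$ neighbors in $B_t$, where $Q$ is
the $J\times J$ matrix
\begin{equation}\label{eq:Q}
Q=
\begin{bmatrix}
k_m-1 & l_{m-1} & k_{m-1} & l_{m-2} & \cdots\\
k_m & 0 & 0 & 0 & \cdots\\
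k_m & 0 & k_{m-1}-1 & l_{m-2} & \cdots\\
k_m & 0 & k_{m-1} & 0 & \cdots\\
\vdots & \vdots & \vdots & \vdots & \ddots
\end{bmatrix}.
\end{equation}
Explicitly, $Q_{rt}=0$ if $\min\{r,t\}$ is even, and otherwise $Q_{rt}=|B_t|$ for $r\ne t$
and $Q_{tt}=|B_t|-1$. For $s_1=1$ and $s_1=0$ these are the matrices (4) and (5) of
\cite{IKO}, respectively. If $G$ has no edges, then $J=0$ and $Q$ is empty.

For instance, the sequence $\{1,1,0,0,1\}$ gives $B_1=\{5\}$, $B_2=\{3,4\}$,
$B_3=\{1,2\}$, the degrees $2,2,1,1,4$, and
\[
A=\begin{bmatrix}
0&1&0&0&1\\ 1&0&0&0&1\\ 0&0&0&0&1\\ 0&0&0&0&1\\ 1&1&1&1&0
\end{bmatrix},
\qquad
A^2+A=\begin{bmatrix}
2&2&1&1&2\\ 2&2&1&1&2\\ 1&1&1&1&1\\ 1&1&1&1&1\\ 2&2&1&1&4
\end{bmatrix}.
\]

\begin{theorem}[Ide--Konno--Obata]\label{thm1}
For a threshold graph $G$ on $n\ge2$ vertices, without self-loops and with creation
sequence \eqref{eq:runs} satisfying $s_1=s_2$, put
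\[
C_n(-1)=\sum_{i=1}^m k_i-(m-1)-s_1,\qquad C_n(0)=\sum_{i=1}^m l_i-(m-1).
\]
Let $\lambda_1,\dots,\lambda_J$ be the eigenvalues of $Q$, counted with multiplicity. Then
\[
\mu_n(G)=\frac{C_n(-1)}{n}\,\delta_{-1}+\frac{C_n(0)}{n}\,\delta_0
+\frac1n\sum_{j=1}^J\delta_{\lambda_j},
\]
and no $\lambda_j$ equals $-1$ or $0$.
\end{theorem}

\begin{proof}
Put $M=A(A+I)$. Write $\boldsymbol{1}_B$ for the indicator vector of a set $B$ of vertices,
and let $W\subset\mathbb{R}^n$ be the space with basis
$\boldsymbol{1}_{B_1},\dots,\boldsymbol{1}_{B_J}$.

\smallskip
\textit{Step 1: $M_{uv}=\min\{d_u,d_v\}$.}
If $N(u)$ denotes the set of neighbors of $u$, then
\[
M_{uv}=\bigl|N(u)\cap(N(v)\cup\{v\})\bigr|\le d_u .
\]
As $M$ is symmetric, we also have $M_{uv}\le d_v$, and we may assume $x_u\le x_v$. Then
every neighbor of $u$ other than $v$ is a neighbor of $v$, so $M_{uv}=d_u$.
This proves \eqref{eq:key}.

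\smallskip
\textit{Step 2: $B_1,\dots,B_J$ are the classes of vertices of equal positive degree.}
Put $k=k_1+\dots+k_m$. By \eqref{eq:adj}, the degree equals
\begin{equation}\label{eq:deg}
k_{i+1}+\dots+k_m\ \text{ on }V_i^{(0)},
\qquad
k-1+l_1+\dots+l_{i-1}\ \text{ on }V_i^{(1)}.
\end{equation}
As $i$ grows, the first expression decreases strictly from $k-k_1$ to $0$. The second
increases strictly, and on a nonempty $V_i^{(1)}$ it exceeds $k-k_1$, because the first
nonempty run has length at least $2$. The claim follows.

\smallskip
\textit{Step 3: the range of $M$ is $W$.}
Let $c_1<\dots<c_J$ be the positive degrees, and put $c_0=0$ and
$f_r=(\min\{d_u,c_r\})_{u=1}^n$. By Step 1 the distinct nonzero columns of $M$ are
$f_1,\dots,f_J$. Since $f_0=0$ and
\[
f_r-f_{r-1}=(c_r-c_{r-1})\,\boldsymbol{1}_{\{u\,:\,d_u\ge c_r\}},\qquad 1\le r\le J,
\]
the range is spanned by the indicators of the sets $\{u:d_u\ge c_r\}$, or equivalently of
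the sets $\{u:d_u=c_r\}$, $1\le r\le J$. By Step 2 this span is $W$.

\smallskip
\textit{Step 4: conclusion.}
Take a basis of $\mathbb{R}^n$ consisting of eigenvectors of $A$. The matrix $M$ multiplies
an eigenvector with eigenvalue $\lambda$ by $\lambda(\lambda+1)$. Hence its range $W$ is
spanned by exactly those basis vectors for which $\lambda\ne-1,0$. On the other hand
$A\boldsymbol{1}_{B_t}=\sum_rQ_{rt}\boldsymbol{1}_{B_r}$, so $Q$ is the matrix of $A$ on $W$.
Therefore $\lambda_1,\dots,\lambda_J$ are precisely the eigenvalues of $A$ other than $-1$
and $0$, with their multiplicities. Since $\operatorname{tr}A=0$, the multiplicity of $-1$ is
\[
\lambda_1+\dots+\lambda_J=\operatorname{tr}Q=\sum_{i\,:\,k_i>0}(k_i-1)=C_n(-1),
\]
and that of $0$ is $n-J-C_n(-1)=C_n(0)$.
\end{proof}

\noindent{\bfseries Remark}\enspace
The sets $N(u)$ themselves need not be nested, as a single edge shows. For this reason
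the identity for chain graphs does not carry over to $A^2$. Replacing one factor $A$ by
$A+I$ restores the inclusion, and the resulting polynomial vanishes exactly at the two
eigenvalues which have to be separated from the rest.

\section{Spectra of threshold graphs with self-loops}

When self-loops are allowed, a vertex deleted as dominating in the procedure of Section 2
has a loop, and a vertex deleted as isolated has none. We drop the convention on the first
bit and let it record whether the vertex $1$ has a loop. This gives a sequence
$\{\tilde s_1,\dots,\tilde s_n\}$ such that the adjacency matrix is
\[
\tilde A_{uv}=\tilde s_{\max\{u,v\}}\qquad\text{for all }u,v.
\]
Define $k_i$, $l_i$, $m$, $x_u$ and $B_1,\dots,B_J$ from this sequence as before, so that
$J=2(m-1)+\tilde s_1$. Let $\tilde Q$ be the matrix \eqref{eq:Q} with each diagonal entry
$k_i-1$ replaced by $k_i$. The following is \cite[Theorem 2]{IKO}. The rank of $\tilde A$
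had been studied earlier by Bose--Sen \cite{BS}.

\begin{theorem}[Ide--Konno--Obata]\label{thm2}
A threshold graph with self-loops has the spectral distribution
\[
\frac{n-J}{n}\,\delta_0+\frac1n\sum_{j=1}^J\delta_{\lambda_j},
\]
where $\lambda_1,\dots,\lambda_J$ are the eigenvalues of $\tilde Q$, counted with
multiplicity. None of them is $0$.
\end{theorem}

\begin{proof}
Now $N(u)=\{w:x_u+x_w>0\}$, and we put $d_u=|N(u)|$. These sets are nested, so
\[
(\tilde A^2)_{uv}=|N(u)\cap N(v)|=\min\{d_u,d_v\}.
\]
The degrees are given by \eqref{eq:deg} with $k$ in place of $k-1$. Thus Step 2 only
requires the first nonempty run to have length at least $1$, and it remains valid.
Step 3 then shows that $\tilde A^2$ has range $W$. Consequently $W$ is the sum of the
eigenspaces of $\tilde A$ for the nonzero eigenvalues, and $\tilde Q$ is the matrix of
$\tilde A$ on $W$.
\end{proof}

\section{Location of the remaining eigenvalues}

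The next result is not needed above. For graphs without self-loops, the simplicity in it
is due to Jacobs--Trevisan--Tura \cite{JTT13}. The interval was conjectured by
Aguilar--Lee--Piato--Schweitzer \cite{ALPS}, who proved it for anti-regular graphs, and
Ghorbani \cite{Gh} deduced the general case from theirs by interlacing. Both facts follow
directly from \eqref{eq:key}.

\begin{theorem}\label{thm3}
Put $\rho_j=\lambda_j(\lambda_j+1)$ in the setting of Theorem \ref{thm1}, and
$\rho_j=\lambda_j^2$ in that of Theorem \ref{thm2}. Then $\rho_1,\dots,\rho_J$ are distinct
and greater than $1/4$. In particular, the $\lambda_j$ are simple eigenvalues. They lie
outside $[(-1-\sqrt2)/2,\,(-1+\sqrt2)/2]$ in the first setting, and outside $[-1/2,1/2]$ in
the second.
\end{theorem}

\begin{proof}
In both settings the $\rho_j$ are the eigenvalues on $W$ of the symmetric matrix
$M=(\min\{d_u,d_v\})$. Let $Mz=\rho z$ with $0\ne z\in W$. For $1\le r\le J$ let $n_r$ be
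the number of vertices of degree $c_r$, let $y_r$ be the value of $z$ on them, and put
$T_r=\sum_{t\ge r}n_ty_t$ and $T_{J+1}=0$. The number $\min\{d_u,d_v\}$ is the sum of
$c_r-c_{r-1}$ over those $r\ge1$ with $c_r\le d_u$ and $c_r\le d_v$. Hence
\begin{equation}\label{eq:rec}
\rho y_r=\sum_{t=1}^r(c_t-c_{t-1})T_t .
\end{equation}
Multiplying by $n_ry_r$ and summing over $r$, we obtain
\[
\rho\|z\|^2=\sum_{r=1}^J(c_r-c_{r-1})T_r^2\ge\sum_{r=1}^JT_r^2 .
\]
On the other hand,
\[
\|z\|^2=\sum_{r=1}^J\frac{(T_r-T_{r+1})^2}{n_r}
<\sum_{r=1}^J2\,(T_r^2+T_{r+1}^2)\le4\sum_{r=1}^JT_r^2,
\]
where strictness comes from the last $r$ with $T_r\ne0$. Thus $\rho>1/4$.
Finally, \eqref{eq:rec} gives $y_{r-1}=y_r-(c_r-c_{r-1})T_r/\rho$ for $2\le r\le J$.
So $y_J$ determines $z$, and every eigenspace of $M$ in $W$ is one-dimensional.
\end{proof}

\section{Binary threshold model}

We close with the example of \cite[Section 5]{IKO}, in which the weights are $0$ or $1$ and
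$0\le\theta<1$. Suppose that $k\ge1$ vertices have weight $1$ and $l\ge2$ have weight $0$.
The creation sequence is $0^l1^k$, the two degrees are $n-1$ and $k$, and
\[
Q=\begin{bmatrix}k-1&l\\ k&0\end{bmatrix},
\qquad
Q^2+Q=\begin{bmatrix}n-1&k\\ k&k\end{bmatrix}
\begin{bmatrix}k&0\\ 0&l\end{bmatrix}.
\]
The second equation is \eqref{eq:key} restricted to $W$. By Theorem \ref{thm1}, the spectrum
consists of $-1$ with multiplicity $\operatorname{tr}Q=k-1$, of $0$ with multiplicity $l-1$,
and of
\[
\lambda_\pm=\frac{k-1\pm\sqrt{(k-1)^2+4kl}}{2}.
\]
If we took $l=1$, the two degrees would coincide and this formula would give
$\lambda_-=-1$. The convention $s_1=s_2$, which entered the proof only in Step 2, therefore
cannot be omitted from Theorem \ref{thm1}.

\end{document}
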